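# Variance inflation in implicit midpoint Langevin sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit midpoint Langevin algorithm (IMLA) of Klatzer et al. is exact for Gaussian targets at every step size, and is used with long steps to compute posterior variances. This paper studies how far it can overestimate these variances on other targets. For every $m$-strongly log-concave target, smooth or not, its stationary variance in any direction is at most $1/m$. We show that it can approach half of this ceiling in directions where the posterior has almost no variance. Suppose that the mode lies on an identifiable manifold that is curved in every normal direction, and that the step is proportional to the noise variance $\sigma^2$. As $\sigma\to0$, the normal fluctuations of IMLA become Gaussian with an explicit covariance of order $\sigma^2$, whereas the true variance is $O(\sigma^4)$. Examples include a Gaussian truncated to a ball and rank-one denoising with a nuclear norm prior. For a Gaussian truncated to a disc, the step that is optimal for a Gaussian of the same covariance inflates a variance by the order of the covariance condition number. Finally, for smooth targets with condition number $\kappa$ whose Hessian is within a factor $1\pm\eta$ of a constant matrix, the recommended step can inflate a variance by a factor $c\eta^2\sqrt\kappa$. In fixed dimension $d\ge4$, the resulting threshold $\eta\approx\kappa^{-1/4}$ is sharp up to a factor $\sqrt{\log\kappa}$.

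## 1 Introduction

Sampling methods are used in Bayesian imaging largely because they provide error bars. The posteriors involved are very anisotropic and often non-smooth, so explicit Langevin schemes must take short steps. Stabilised integrators [2] and implicit integrators [3] allow much longer ones, but most of them distort the variance of the well-determined components even for Gaussian targets.

The implicit midpoint Langevin algorithm (IMLA) of Klatzer, Dobson, Altmann, Pereyra, Sanz-Serna and Zygalakis [1] is an exception. It preserves every Gaussian target at every step size $\delta$. It is a relaxed proximal-point iteration, so it applies directly to non-smooth models. For an $m$-strongly convex and $L$-smooth potential, with $\kappa=L/m$, it contracts in $O(\sqrt\kappa)$ iterations at the recommended step $\delta_*=2/\sqrt{mL}$. The experiments in [1] suggest that its accuracy extends beyond Gaussian models. However, the Wasserstein bias bound proved there is of order $\kappa\sqrt{d/m}$ at $\delta_*$, which exceeds the whole spread of the posterior. It is therefore natural to ask whether Gaussian exactness can be extended to a guarantee that variances are correct within a constant factor.

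Two recent papers develop the theory of IMLA. Wang and Lu [4] compute its leading bias as $\delta\to0$ for a fixed smooth target, and prove that an invariant law exists for Lipschitz non-smooth priors. Dobson et al. [5] prove geometric ergodicity for light-tailed $C^2$ targets and study a Metropolis correction. These results do not determine the non-Gaussian stationary variances at long steps. The closest work on that regime is older. Ascher and Reich [6] describe failures of the deterministic midpoint rule for highly oscillatory systems. Li, Abdulle and E [7] show that implicit methods with long steps generally miss the effective dynamics of the *slow* variables of a stiff stochastic system. Our results concern the *stiff* variables, whose variance the midpoint rule was chosen to preserve. We know of no earlier lower bound or limit law for this error.

In this paper we show that no such constant-factor guarantee holds, and we measure the failure.

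* For every strongly log-concave target and every step, the stationary covariance is at most $I/m$ (Theorem 3.1).
* For Hessians within a factor $1\pm\eta$ of a constant matrix, a variance can be inflated by $c\eta^2\sqrt\kappa$ at $\delta_*$. An upper bound, valid when $\eta^2\log\kappa$ is small, matches this up to a logarithm in fixed dimension (Theorem 3.2).
* For non-smooth models with a curved identifiable manifold, we find the small-noise limit of the stationary law. Its normal variance stays bounded away from zero as the ratio $\delta/\sigma^2$ is reduced, and can approach half of the ceiling (Theorem 3.3).
* For a Gaussian truncated to a disc, we find the order of the distance from the samples to the support for all steps from $C\sigma^4\log(1/\sigma)$ to $\sigma^2/2$. It matches the general upper bound (Theorem 3.4).

The mechanism is a resonance. A long midpoint step nearly reflects a stiff coordinate, $z\mapsto-z$, and hardly damps it. If the posterior is concentrated near a curved set, the random motion along that set perturbs $z$ at every step, and these perturbations accumulate.

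Section 2 fixes the setting. Section 3 states the results, with examples and consequences for the choice of algorithm. Section 4 concludes, and the Appendix contains the proofs.

## 2 Problem statement

### 2.1 Log-concave targets

Throughout, $\pi\propto e^{-U}$, where $U:\mathbb R^d\to(-\infty,\infty]$ is lower semicontinuous and $m$-strongly convex, and its domain has non-empty interior. We write $x_*$ for the minimiser of $U$, and $\sigma_{\min}^2,\sigma_{\max}^2$ for the extreme eigenvalues of $\operatorname{Cov}_\pi$. The Euclidean norm is $|\cdot|$ and the $L^2$ norm of a random variable is $\|\cdot\|$. Positive constants $c,C$ are universal unless stated otherwise.

We use three standard facts.

* **(F1)** $\mathbb E_\pi U-\min U\le d$ (see [8]).
* **(F2)** $\mathbb E_\pi|\ell|\ge c\,(\mathbb E_\pi\ell^2)^{1/2}$ for every affine function $\ell$ (Borell's lemma, see [9, Section 2.4]).
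* **(F3)** If $0\prec A\preceq\nabla^2U\preceq B$ everywhere, then $B^{-1}\preceq\operatorname{Cov}_\pi\preceq A^{-1}$ (the Cramér–Rao and Brascamp–Lieb inequalities).

### 2.2 The relaxed proximal-point iteration

Let $\operatorname{prox}_{f}(y)=\arg\min_x\{f(x)+\frac12|x-y|^2\}$. For $\theta\in[\frac12,1]$ and independent $\xi_n\sim\mathcal N(0,I)$, the iteration of [1] is

$$M_n=\operatorname{prox}_{\theta\delta U}\big(X_n+\theta\sqrt{2\delta}\,\xi_n\big),\qquad X_{n+1}=X_n+\theta^{-1}(M_n-X_n).\tag{1}$$

Equivalently, $M_n=\theta X_{n+1}+(1-\theta)X_n$ and

$$X_{n+1}-X_n=-\delta G_n+\sqrt{2\delta}\,\xi_n,\qquad G_n\in\partial U(M_n).\tag{2}$$

IMLA is the case $\theta=\frac12$, which is assumed unless we say otherwise. Proximal maps are evaluated exactly.

We write $\pi_\delta$ for the invariant law and $(X,M,G,X')$ for one step of the stationary chain. The *inflation factor* is

$$\mathcal I=\max_{v\ne0}\frac{\operatorname{Var}_{\pi_\delta}\langle v,x\rangle}{\operatorname{Var}_{\pi}\langle v,x\rangle}.$$

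For Gaussian targets, $\mathcal I=1$ at every step size.

## 3 Stationary variance of IMLA

### 3.1 Bounds for all strongly log-concave targets

We first establish the limits against which the examples will be measured. No smoothness is required.

**Theorem 3.1.** *Let $\delta>0$ and $\theta\in[\frac12,1]$. The chain (1) has a unique invariant law, and converges to it in distribution from every starting point. In stationarity:*

*(a) $\mathbb E e^{\langle v,X-\mathbb EX\rangle}\le e^{|v|^2/2m}$ for all $v$, so that $\operatorname{Cov}(X)\preceq I/m$. Also $|\mathbb EX-x_*|\le2\sqrt{d/m}$.*

*(b) $\mathbb E\,U(M)-U(x_*)\le\mathbb E\langle M-x_*,G\rangle\le2\theta d$.*

*(c) If $\theta=\frac12$, then*
$$\mathbb E|X-M|\le C\min\Big\{\sqrt{d/m},\ \sqrt{\delta d}+\frac{\delta d}{\sigma_{\min}}\Big\}.$$

*Proof.* See Appendix A.1. ∎

By (b), the midpoints of IMLA obey the same energy bound (F1) as exact samples. For the iterates, (a) gives only

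$$\mathcal I\le\frac1{m\sigma_{\min}^2}.\tag{3}$$

This permits the best-determined direction to be reported as being as uncertain as the worst-determined one. Sections 3.3 and 3.4 show that this happens, up to a constant factor.

### 3.2 Analysis in the nearly Gaussian case

For $\eta\in(0,\frac12]$, let $\mathcal G_\eta(m,L)$ be the class of $C^2$ potentials with $mI\preceq\nabla^2U\preceq LI$ for which there is a constant matrix $\Lambda$ with

$$(1-\eta)\Lambda\preceq\nabla^2U(x)\preceq(1+\eta)\Lambda\qquad\text{for all }x.$$

By (F3), every posterior variance is then within a factor $1+O(\eta)$ of the corresponding variance of $\mathcal N(0,\Lambda^{-1})$.

**Theorem 3.2.** *There are universal constants $c,c_0,C,C_0>0$ such that the following holds whenever $\delta L\ge C_0$.*

*(a) If $\delta m\le1$, there is a $C^\infty$ potential in $\mathcal G_\eta(m,L)$ on $\mathbb R^4$, whose optimal convexity and smoothness constants are $m$ and $L$, such that*
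$$\mathcal I\ge c\,\eta^2\,\delta L.$$

*(b) If $\eta^2\log(\delta L)\le c_0$, then for every $U\in\mathcal G_\eta(m,L)$ on $\mathbb R^d$ and every $v\neq0$,*
$$\left|\left(\frac{\operatorname{Var}_{\pi_\delta}\langle v,x\rangle}{\operatorname{Var}_{\pi}\langle v,x\rangle}\right)^{1/2}-1\right|\le C\eta\sqrt{d\,\delta L\log(\delta L)}.$$

*Proof.* See Appendices A.2 and A.3. ∎

At the recommended step, $\delta_*L=2\sqrt\kappa$. Fix $d\geq4$ and let $\kappa\to\infty$. All variances are asymptotically correct if $\eta\kappa^{1/4}\sqrt{\log\kappa}\to0$, and the worst-case inflation diverges if $\eta\kappa^{1/4}\to\infty$. The neighbourhood of the Gaussians on which the accelerated method gives reliable error bars therefore shrinks like $\kappa^{-1/4}$, up to the logarithm.

### 3.3 Analysis in the non-smooth case

We now take $U=W/\sigma^2$, where $W$ is a fixed potential as in Section 2.1 and $\sigma\to0$ is the noise level. Choose orthonormal coordinates $\mathbb R^d=\mathbb R^p\times\mathbb R^q$, with $p,q\ge1$, centred at the minimiser of $W$. We call the two factors *tangential* and *normal*, and assume the following.

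* **(A1)** There is a smooth map $\varphi$ from a neighbourhood of $0\in\mathbb R^p$ to $\mathbb R^q$, with $\varphi(0)=0$ and $D\varphi(0)=0$, such that $V(u)=W(u,\varphi(u))$ is finite and smooth.
* **(A2)** There is $r>0$ such that every point at which $W$ has a subgradient of norm at most $r$ lies on the graph of $\varphi$.
* **(A3)** The vectors $B_{ij}=\partial_i\partial_j\varphi(0)$ span $\mathbb R^q$.

Conditions (A1) and (A2) say that the graph is an identifiable, or active, manifold in the sense of non-smooth optimisation [10]. Condition (A3) says that it is curved in every normal direction.

Rotate the tangential coordinates so that $H=\nabla^2V(0)=\operatorname{diag}(\mu_1,\dots,\mu_p)$. Strong convexity gives $\mu_i>0$. For $h>0$, define

$$\omega_{ij}=\frac1{(1+h\mu_i)(1+h\mu_j)(1+h^2\mu_i\mu_j)},$$

$$\Gamma=\sum_{i,j}(\mu_i+\mu_j)\,\omega_{ij}B_{ij}B_{ij}^\top,\qquad\Theta=2\sum_{i,j}\omega_{ij}B_{ij}B_{ij}^\top.$$

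**Theorem 3.3.** *Assume (A1)–(A3), fix $h>0$ and let $\delta=2h\sigma^2$. As $\sigma\to0$, the normal component has second moment $O(\sigma^4)$ under $\pi$. Under $\pi_\delta$,*
$$X/\sigma\ \longrightarrow\ \mathcal N(0,H^{-1})\otimes\mathcal N(0,\Sigma)$$
*in distribution and with all moments, where $\Gamma\Sigma+\Sigma\Gamma=\Theta$. For every $h$,*
$$\frac{I}{2\max_i\mu_i}\preceq\Sigma\preceq\frac I{2\min_i\mu_i}.\tag{4}$$
*In particular, $\liminf_{\sigma\to0}\sigma^2\,\mathcal I>0$.*

*Proof.* See Appendix A.4. ∎

If $\mu_i=\mu_j=\mu$ whenever $B_{ij}\neq0$, then $\Gamma=\mu\Theta$ and $\Sigma=I/(2\mu)$. IMLA then assigns to each normal direction *exactly half* of the tangential variance $\sigma^2/\mu$ in the limit. This limit depends neither on $h$ nor on the size of the curvature.

### 3.4 Illustrative examples

**Low-rank denoising.** Nuclear norm priors are a standard application of proximal sampling [11]. On matrices with at least two rows and two columns, let

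$$W(X)=\tfrac12\|X-Y\|_F^2+\tau\|X\|_*,\qquad Y=s\,e_1e_1^\top,\quad s>\tau>0.$$

The minimiser is $(s-\tau)e_1e_1^\top$. If $G\in\partial W(X)$, then $X$ is obtained by soft-thresholding the singular values of $Y+G$ at level $\tau$. Hence $X$ has rank one when $G$ is small. The nearby rank-one matrices are

$$\begin{pmatrix}s-\tau+a&b^\top\\ c&cb^\top/(s-\tau+a)\end{pmatrix},$$

with tangential coordinates $(a,b,c)$. The nuclear and Frobenius norms agree on these matrices, which gives

$$V=\text{const}+\frac{a^2}2+\frac{s}{2(s-\tau)}\big(|b|^2+|c|^2\big)+O\big(|(a,b,c)|^3\big).$$

The non-zero $B_{ij}$ pair an entry of $b$ with an entry of $c$, and they span the lower right block. Thus (A1)–(A3) hold. Every entry of that block has posterior variance $O(\sigma^4)$, but for each fixed $h$ its variance under IMLA is

$$\big(1+o(1)\big)\Big(1-\frac\tau s\Big)\frac{\sigma^2}2 .$$

Here $1/m=\sigma^2$. For small $\tau/s$, this is almost half of the ceiling in Theorem 3.1(a).

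**Truncated Gaussians.** Let $W(x)=\frac12|x-y|^2$ on the closed unit ball and $W=\infty$ outside it, with $d\ge2$ and $|y|>1$. At interior points the gradient has norm at least $|y|-1$. Hence (A1)–(A3) hold with $\varphi(u)=\sqrt{1-|u|^2}-1$ and $\mu_i=|y|$. The normal variance of IMLA is asymptotic to $\sigma^2/(2|y|)$.

For this model we can also treat much shorter steps. Take the unit disc $\mathbb D\subset\mathbb R^2$ and $y=(2,0)$.

**Theorem 3.4.** *For this target, $m=\sigma^{-2}$, and $\sigma_{\min}^2\sim\frac98\sigma^4$ and $\sigma_{\max}^2\sim\frac12\sigma^2$ as $\sigma\to0$. The smallest variance is that of the first coordinate. There are universal constants $c,C,C_0,\sigma_0>0$ such that, if*
$$\sigma\le\sigma_0,\qquad C_0\,\sigma^4\log(1/\sigma)\le\delta\le\sigma^2/2,\qquad\ell=\min\{\sigma,\delta/\sigma^2\},$$
*then $X\sim\pi_\delta$ satisfies*
$$\mathbb P\big(\operatorname{dist}(X,\mathbb D)\ge c\ell\big)\ge\tfrac25,\qquad\mathbb E\operatorname{dist}(X,\mathbb D)\le C\ell,\qquad\operatorname{Var}X^{(1)}\ge c\ell^2 .$$

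*Proof.* See Appendix A.5. ∎

We have $\operatorname{dist}(X,\mathbb D)\le|X-M|$ and $\ell\asymp\min\{m^{-1/2},\delta/\sigma_{\min}\}$. Theorem 3.1(c) is therefore sharp in the plane throughout this range of steps. With $\kappa_\pi=\sigma_{\max}^2/\sigma_{\min}^2$, we also obtain

$$\mathcal I\ge c\min\big\{\kappa_\pi,\ (\delta/\sigma_{\min}^2)^2\big\}.$$

For a Gaussian target the optimal step is $2\sigma_{\min}\sigma_{\max}$ [1, Proposition 3.2]. Here this step is asymptotic to $\frac32\sigma^3$. It gives $\mathcal I\asymp\kappa_\pi$, the largest order allowed by (3).

### 3.5 Algorithmic recommendations

The choice $\theta=\frac12$ is recommended in [1] because it is exact for Gaussians. It is the only fixed value in $[\frac12,1]$ that produces the excess spread of Theorem 3.3.

**Proposition 3.5.** *Assume (A1) and (A2). Let $z$ and $w$ be the normal components of $X$ and $M$. There is a constant $C_W$, depending only on $W$, such that for all $\sigma,\delta>0$ and $\theta\in[\frac12,1]$,*
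$$(2\theta-1)\,\mathbb E|z|\le\mathbb E|w|\le C_W\sigma^2 .$$

*Proof.* The second inequality follows from Theorem 3.1(b) and the growth bound (11) in the Appendix. The first follows from $\theta z'=w-(1-\theta)z$ and $\mathbb E|z'|=\mathbb E|z|$. ∎

For models with a curved active manifold, it is therefore prudent to take $\theta>\frac12$, or to compare the iterates with the midpoints. Both bring the mean normal displacement back to $O(\sigma^2)$. Neither removes all bias, since both underestimate Gaussian variances.

## 4 Discussion and conclusions

The Gaussian exactness of IMLA does not extend to a constant-factor guarantee on variances at long steps. For smooth targets at $\delta_*$, such a guarantee can fail once the relative variation of the Hessian is much larger than $\kappa^{-1/4}$. For non-smooth targets, a curved active manifold can produce the largest order of inflation that strong convexity permits.

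These results concern the stationary law with exact proximal maps. The proof of Theorem 3.3 suggests that the excess variance builds up over about $\sigma^{-2}$ iterations, but we have not proved a finite-time statement. Condition (A3) excludes the flat active manifolds of $\ell_1$ and total-variation priors, and we make no claim about the imaging experiments of [1].

Three gaps remain. We do not know whether a direction of vanishing posterior variance can receive more than half of the ceiling $1/m$. We have not determined the optimal dependence on $d$ in Theorems 3.1(c) and 3.2(b). The logarithm and the smallness condition in Theorem 3.2(b) may also be removable.

## A Appendix

The three lower-bound proofs subtract a small function of the tangential variable from the normal variable, so that the leading perturbation has conditional mean zero. This is the classical corrector method of averaging theory [12], applied here to a variable that changes sign at each step. We rescale freely, using that dividing lengths by $t$ divides $\delta$ by $t^2$.

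### A.1 Proof of Theorem 3.1

Assume $\min U=0$ and write $P=\operatorname{prox}_{\theta\delta U}$. For every point $a$,

$$|X_{n+1}-a|^2-|X_n-a|^2+(2\theta-1)|X_{n+1}-X_n|^2=2\langle M_n-a,X_{n+1}-X_n\rangle .$$

For $\theta=\frac12$ this standard identity is also used in [5]. Since $P$ is non-expansive,

$$\mathbb E[\langle M_n-a,\xi_n\rangle\mid X_n]=\mathbb E[\langle M_n-P(X_n),\xi_n\rangle\mid X_n]\le\theta\sqrt{2\delta}\,d.$$

With (2), for square-integrable $X_n$ this gives

$$\mathbb E|X_{n+1}-a|^2-\mathbb E|X_n-a|^2\le2\delta\big(2\theta d-\mathbb E\langle M_n-a,G_n\rangle\big).\tag{5}$$

Apply the same identity to the difference $D_n$ of two trajectories, and write $\Delta M_n,\Delta G_n,\Delta\xi_n$ for the other differences. Using $\langle\Delta M_n,\Delta G_n\rangle\ge m|\Delta M_n|^2$, we get

$$|D_{n+1}|^2-|D_n|^2\le-2\delta\langle\Delta M_n,\Delta G_n\rangle+2\sqrt{2\delta}\langle\Delta M_n,\Delta\xi_n\rangle\le\frac{|\Delta\xi_n|^2}m .\tag{6}$$

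*A bound on subgradients.* Let $b$ be the mean of $\pi$, let $G\in\partial U(M)$, and put $T=\langle G,M-b\rangle-U(M)$. Convexity gives $\langle G,x-b\rangle\le U(x)+T$ for all $x$. At $x=b$, Jensen's inequality and (F1) give $T\ge-d$. Hence $\langle G,x-b\rangle_+\le U(x)+T+d$. Integrating against $\pi$ and using (F1) and (F2),

$$U(M)+c\,\sigma_{\min}|G|\le\langle G,M-b\rangle+2d.\tag{7}$$

*Existence.* Start the chain at a fixed point. By (5) with $a=b$ and by (7), the time averages of $\mathbb E\,U(M_n)$ and $\mathbb E|G_n|$ are bounded. Also $U(M_n)\ge\frac m2|M_n-x_*|^2$ and

$$X_n=M_n+\theta\delta G_n-\theta\sqrt{2\delta}\,\xi_n.\tag{8}$$

The time-averaged laws are therefore tight. The kernel is Feller, so an invariant law exists.

*Convergence and uniqueness.* Define the continuous function

$$\Psi(x,D)=\mathbb E\big|P(x+D+\theta\sqrt{2\delta}\xi)-P(x+\theta\sqrt{2\delta}\xi)\big|^2 .$$

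Suppose that $\Psi(x,D)=0$ with $D\ne0$. Then $P$ is $D$-periodic, so $\partial U(P(0))$ contains $(kD-P(0))/(\theta\delta)$ for every integer $k$. This confines the domain of $U$ to a hyperplane, which is excluded. So $\Psi(x,D)>0$ for $D\ne0$.

Let $X_n$ be any stationary chain, and let $X_n+D_n$ start at a fixed point and use the same noise. By (6), $|D_n|$ is non-increasing and $2\delta m\sum_n|\Delta M_n|^2\le|D_0|^2$. Therefore $\mathbb E[\Psi(X_n,D_n);|D_0|\le r]\to0$ for every $r$. Since $\Psi$ is bounded away from zero on $\{|x|\le r,\ 1/r\le|D|\le r\}$, it follows that $D_n\to0$ in probability. This proves convergence and uniqueness.

*The estimates.* From a fixed starting point, (6) shows that $X_n$ is an $m^{-1/2}$-Lipschitz function of $(\xi_0,\dots,\xi_{n-1})$. Gaussian concentration gives the exponential bound in (a) for $X_n$. The means are bounded because both $X_n$ and $X_n-\mathbb EX_n$ are tight. The bound therefore passes to the limit by uniform integrability.

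In stationarity, (5) gives $\mathbb E\langle M-a,G\rangle\le2\theta d$ for every $a$. The choice $a=x_*$ proves (b). Together with $\mathbb EX=\mathbb EM$ and strong convexity, it also gives the bound on the mean. The choice $a=b$ and (7) give $\mathbb E|G|\le Cd/\sigma_{\min}$, so (8) gives the second bound in (c). The first follows from $X-M=(X-X')/2$ and (a). ∎

### A.2 Proof of Theorem 3.2(a)

Rescale so that $\delta=2$, and hence $m\le\frac12$. Put $\epsilon^2=2/L$ and $\gamma=\eta/5$. Taking $C_0$ large makes $\epsilon$ small.

*The target.* Following Moreau's description of proximal maps as gradients [13], define on $\mathbb R^2$

$$\Phi(a,b)=\tfrac14a^2+\tfrac12\epsilon^2b^2+\gamma\cos a\,\sin\epsilon b,\qquad U=\Phi^*-\tfrac12|\cdot|^2,$$

where $\Phi^*$ is the convex conjugate. The Hessian of $(a,t)\mapsto\cos a\sin t$ has norm at most one. With $P_0=\operatorname{diag}(\frac12,\epsilon^2)$, it follows that

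$$(1-2\gamma)P_0\preceq\nabla^2\Phi\preceq(1+2\gamma)P_0.$$

Thus $U$ is smooth, $\operatorname{prox}_U=\nabla\Phi$, and $\nabla^2U=(\nabla^2\Phi)^{-1}-I$ at corresponding points.

Let $\Lambda=P_0^{-1}-I\succeq\frac12P_0^{-1}$. Since $4\gamma/(1-2\gamma)\le\eta$, the Hessian of $U$ lies between $(1-\eta)\Lambda$ and $(1+\eta)\Lambda$. Its spectrum lies in $[\frac12,L]$. We append two independent Gaussian coordinates with curvatures $m$ and $L$. They make these constants optimal and play no further role.

Write $(x,z)$ for the planar coordinates. By (F3), $\operatorname{Var}_\pi z\le4\epsilon^2$.

*The chain.* With noise $(\xi,\zeta)$, put $a=x+\xi$ and $b=z+\zeta$. One step is

$$x'=\xi-2\gamma\sin a\sin\epsilon b,\qquad z'=-z+2\epsilon^2b+2\gamma\epsilon\cos a\cos\epsilon b.\tag{9}$$

Let $\psi(x)=2e^{-1/2}\cos x-e^{-1}$, $Z=z-\gamma\epsilon\psi(x)$ and $\Delta=Z+Z'$. Then $\Delta=\epsilon F(\epsilon b)$, where

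$$F(t)=2t+\gamma\big[2\cos a\cos t-\psi(x)-\psi(\xi-2\gamma\sin a\sin t)\big].$$

We have $|F'|\le C$, $|F''|\le C\gamma$ and $F(0)=\gamma\Xi$, with

$$\Xi=2(\cos x-e^{-1/2})(\cos\xi-e^{-1/2})-2\sin x\sin\xi .$$

Here $\mathbb E[\Xi\mid x,z]=0$. Also $\mathbb E[\Xi^2\mid x,z]\ge c$, because $\cos\xi$ and $\sin\xi$ are uncorrelated and $(\cos x,\sin x)$ stays away from $(e^{-1/2},0)$.

Averaging over $\zeta$ by Taylor's formula gives

$$\bar\Delta:=\mathbb E[\Delta\mid x,z,\xi]=\gamma\epsilon\,\Xi+O\big(\epsilon^2(|Z|+\gamma\epsilon)\big).$$

Put $t=\|Z\|+\gamma\epsilon$. Stationarity gives $\mathbb E(\Delta-Z)^2=\mathbb EZ^2$, so

$$\|\Delta\|^2=2\,\mathbb E[Z\bar\Delta]\le C\epsilon^2t^2.$$

On the other hand, $\|\Delta\|\ge\|\bar\Delta\|\ge c\gamma\epsilon-C\epsilon^2t$. Hence $t\ge c\gamma$, and $\|z\|\ge c\gamma$ for small $\epsilon$. Taking expectations in (9) gives $|\mathbb Ez|\le2\gamma\epsilon$. Therefore $\operatorname{Var}z\ge c\gamma^2$, and $\mathcal I\ge c\gamma^2/\epsilon^2\ge c'\eta^2\delta L$. ∎

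### A.3 Proof of Theorem 3.2(b)

Put $K=\delta L$. Choose coordinates with $\delta=2$, $x_*=0$ and $\Lambda=\operatorname{diag}(\lambda_i)$, so that $\lambda_i\le K$. Write $\nabla U(x)=\Lambda x+\Lambda^{1/2}w(x)$. The Hessian bounds imply

$$|w(x)-w(y)|^2\le\eta^2|\Lambda^{1/2}(x-y)|^2\le2\eta^2\langle x-y,\nabla U(x)-\nabla U(y)\rangle.\tag{10}$$

Take a two-sided stationary chain with natural filtration $\mathcal F_n$, and put $w_n=w(M_n)$. By (10) and Theorem 3.1(b), $\mathbb E|w_0|^2\le2\eta^2d$.

Solving (2) coordinate by coordinate gives $X_n=Y_n+R_n$. Here $Y_n$ is the stationary IMLA chain for $\mathcal N(0,\Lambda^{-1})$ driven by the same noise, and

$$R_n^i=-\frac{2\sqrt{\lambda_i}}{1+\lambda_i}\sum_{k\ge0}\rho_i^k\,w^i_{n-1-k},\qquad\rho_i=\frac{1-\lambda_i}{1+\lambda_i}.$$

For large $\lambda_i$ we need cancellation in this alternating sum. We bound it in terms of $J=\mathbb E|X_1-X_0|^2<\infty$, and then bound $J$.

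*Conditional increments.* Let $g_k(x)=\mathbb E[w_k\mid X_0=x]$ for $k\geq 0$. Couple chains from $x$ and $y$ with the same noise. Summing the first inequality in (6) and using (10) gives

$$\sum_k|g_k(x)-g_k(y)|^2\le\eta^2|x-y|^2.$$

Put $e_k=\mathbb E[w_{k+1}-w_k\mid\mathcal F_0]=\mathbb E[g_k(X_1)-g_k(X_0)\mid\mathcal F_0]$. Then $\sum_k\mathbb E|e_k|^2\le\eta^2J$. Thus the numbers

$$b_i^2=\|w_0^i\|^2+\log K\sum_k\|e_k^i\|^2$$

satisfy $\sum_ib_i^2\le2\eta^2d+\eta^2J\log K$.

*Alternating sums.* Fix $i$ and let $S_N=\sum_{0\le k<N}(-1)^kw_k^i$. We use a dyadic argument of the kind in [14]. Since $S_N$ is $\mathcal F_N$-measurable, stationarity gives

$$\|S_{2N}\|^2\le2\|S_N\|^2+2\|S_N\|\,\|\mathbb E[S_N\mid\mathcal F_0]\|.$$

For even $N$, pairing consecutive terms gives $\|\mathbb E[S_N\mid\mathcal F_0]\|\le\sum_{k<N}\|e^i_k\|$. Hence

$$\frac{\|S_{2N}\|}{\sqrt{2N}}\le\frac{\|S_N\|}{\sqrt N}+\frac1{2\sqrt N}\sum_{k<N}\|e_k^i\|.$$

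Iterate from $N=2$ and apply the Cauchy–Schwarz inequality. For every power of two $N\le K$,

$$\frac{\|S_N\|}{\sqrt N}\le\sqrt2\,\|w_0^i\|+C\sum_{k<N}\frac{\|e_k^i\|}{\sqrt{k+1}}\le Cb_i .$$

Binary expansion extends this bound to all $N\le K$. Splitting longer sums into blocks gives $\|S_N\|\le Cb_i(\sqrt N+N/\sqrt K)$ for all $N$.

*Conclusion.* Suppose that $\lambda_i>1$. Summation by parts writes $\sum_k\rho_i^kw^i_{n-1-k}$ as an average of alternating sums, whose length is geometric with mean $(1+\lambda_i)/2$. Its norm is thus at most $Cb_i\sqrt{\lambda_i}$, and $\|R_0^i\|\le Cb_i$.

If $\lambda_i\le1$, the triangle inequality gives $\sqrt{\lambda_i}\|R_0^i\|\le\|w_0^i\|$ and $\|R_1^i-R_0^i\|\le2\|w_0^i\|$. In both cases,

$$\|R_1^i-R_0^i\|\le Cb_i,\qquad\lambda_i\|R_0^i\|^2\le CKb_i^2.$$

Since $\|Y_1^i-Y_0^i\|^2=4/(1+\lambda_i)$, we obtain $J\le Cd+C\eta^2J\log K$. For $c_0$ small this gives $J\le Cd$, and so

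$$\mathbb E|\Lambda^{1/2}R_0|^2\le C\eta^2dK\log K.$$

Finally, normalise $v^\top\Lambda^{-1}v=1$. Then $\langle v,Y_0\rangle$ has variance one and $|\langle v,R_0\rangle|\le|\Lambda^{1/2}R_0|$. By (F3), $\operatorname{Var}_\pi\langle v,x\rangle\in[(1+\eta)^{-1},(1-\eta)^{-1}]$. The triangle inequality for standard deviations finishes the proof. ∎

### A.4 Proof of Theorem 3.3

In this proof, constants may depend on $W$ and $h$.

*The posterior.* The maps $\operatorname{prox}_{W}$ and $I-\operatorname{prox}_W$ are non-expansive and vanish at $0$. For small $b\in\mathbb R^q$, (A2) therefore gives $\operatorname{prox}_W(0,b)=(u,\varphi(u))$ with $|u|\le|b|$. Optimality along the graph gives

$$\nabla V(u)+u+D\varphi(u)^\top(\varphi(u)-b)=0.$$

Taking the inner product with $u$ yields $|u|^2\le C|u|^2(|u|^2+|b|)$, so $u=0$. Thus $(0,b)\in\partial W(0)$ for all small $b$, and

$$W(u,w)-W(0)\ge c|w|\qquad\text{for all }(u,w).\tag{11}$$

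By (F1), the normal component has mean norm $O(\sigma^2)$ under $\pi$. By (F2), its second moment is $O(\sigma^4)$.

*Expansion of one step.* Write $X=\sigma(x,z)$ and $M=\sigma(u,w)$, and let $(\xi,\zeta)$ be the noise. By Theorem 3.1(a), every moment of $(x,z)$ is bounded uniformly in $\sigma$. We use two conventions.

* $O_*(t)$ denotes a quantity bounded by $Ct(1+|x|+|z|+|\xi|+|\zeta|)^C$.
* $\mathsf r$ denotes a polynomial in $(x,\xi,\zeta)$ that depends on neither $z$ nor $\sigma$. It may change at each occurrence.

We have $M=\operatorname{prox}_{hW}(\sigma(x+\sqrt h\xi,z+\sqrt h\zeta))$, so $u,w=O_*(1)$. If $\sigma(|x|+|z|+|\xi|+|\zeta|)$ is below a small constant, (A2) gives $w=\varphi(\sigma u)/\sigma$ and

$$u+\frac h\sigma\nabla V(\sigma u)=x+\sqrt h\,\xi+D\varphi(\sigma u)^\top(z+\sqrt h\,\zeta-w).$$

Put

$$s_i=h\mu_i,\qquad\rho_i=\frac{1-s_i}{1+s_i},\qquad u_i^0=\frac{x_i+\sqrt h\,\xi_i}{1+s_i},\qquad k_i=\sum_j\langle B_{ij},z\rangle u_j^0 .$$

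Taylor expansion gives first $u=u^0+O_*(\sigma)$, and then

$$\begin{aligned}(1+s_i)u_i&=x_i+\sqrt h\,\xi_i+\sigma k_i+\sigma\mathsf r+O_*(\sigma^2),\\ z+z'=2w&=\sigma\sum_{i,j}B_{ij}u_iu_j+\sigma^2\mathsf r+O_*(\sigma^3).\end{aligned}\tag{12}$$

Outside the region just considered we have $1=O_*(\sigma^3)$, so (12) holds everywhere.

*The corrector.* Let $A_{ij}=B_{ij}/(1+s_is_j)$ and $A(a,b)=\sum A_{ij}a_ib_j$. Put $\bar A=\sum_i\rho_iA_{ii}$ and

$$Z=z-\tfrac\sigma2\big(A(x,x)-h\bar A\big),\qquad\Delta=Z+Z'.$$

Let $v=u-x$ and $S=\operatorname{diag}(s_i)$. Since $x=u-v$ and $x'=u+v$,

$$\tfrac12A(x,x)+\tfrac12A(x',x')=A(u,u)+A(v,v).$$

Also $\sum B_{ij}u_iu_j=A(u,u)+A(Su,Su)$. Therefore

$$\Delta=-\sigma\big[A(v+Su,v-Su)-h\bar A\big]+\sigma^2\mathsf r+O_*(\sigma^3).$$

Define $\tilde\xi_i=\rho_i\xi_i-(1-\rho_i)x_i/\sqrt h$. By (12), up to terms $\sigma\mathsf r+O_*(\sigma^2)$,

$$(v+Su)_i=\sqrt h\,\xi_i+\sigma k_i,\qquad(v-Su)_i=\sqrt h\,\tilde\xi_i+\sigma\rho_ik_i.$$

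It follows that

$$\Delta=\sigma\Xi+\sigma^2(Kz+\mathsf r)+O_*(\sigma^3),\tag{13}$$

where the vector $\Xi$ and the matrix $K$ are the functions of $(x,\xi)$ given by

$$\Xi=-h\big(A(\xi,\tilde\xi)-\bar A\big),\qquad Kz=-\sqrt h\sum_{i,j}A_{ij}\,k_i\,(\tilde\xi_j+\rho_i\xi_j).$$

Note that $\mathbb E[\Xi\mid x,z]=0$.

*Averaged coefficients.* Suppose that $x\sim\mathcal N(0,H^{-1})$. The triples $(u_j^0,\xi_j,\tilde\xi_j)$ are then independent centred Gaussian vectors, with

$$\mathbb E\tilde\xi_j^2=1,\qquad\mathbb E\,\xi_j\tilde\xi_j=\rho_j,\qquad\mathbb E\,u_j^0\xi_j=-\mathbb E\,u_j^0\tilde\xi_j=\frac{\sqrt h}{1+s_j}.$$

We use Wick's formula together with

$$1-\rho_i=\frac{2h\mu_i}{1+s_i},\qquad1+\rho_i\rho_j=\frac{2(1+s_is_j)}{(1+s_i)(1+s_j)}.$$

After symmetrising in $i$ and $j$, this gives

$$\mathbb EK=h\sum_{i,j}\frac{1-\rho_i}{1+s_j}A_{ij}B_{ij}^\top=h^2\Gamma,\qquad\mathbb E\,\Xi\Xi^\top=h^2\sum_{i,j}(1+\rho_i\rho_j)A_{ij}A_{ij}^\top=h^2\Theta.\tag{14}$$

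*The limit law.* Let $\nu$ be a subsequential limit of the laws of $(x,z)$. By (12), it is invariant under $(x,z)\mapsto(2u^0-x,-z)$. The first component is a Gaussian autoregression with coefficients $|\rho_i|<1$ and invariant law $\mathcal N(0,H^{-1})$. Iterating $2n$ times and letting $n\to\infty$ shows that $\nu=\mathcal N(0,H^{-1})\otimes\nu_0$. A single step shows that $\nu_0$ is symmetric.

Let $f(z)=\cos\langle t,z\rangle$. Since $f$ is even, stationarity gives $\mathbb E[f(Z-\Delta)-f(Z)]=0$. Expand this using (13). The term of order $\sigma$ vanishes because $\mathbb E[\Xi\mid x,z]=0$. Divide by $\sigma^2$ and pass to the limit, using the moment bounds:

$$\mathbb E_\nu\big[-\langle\nabla f(z),Kz+\mathsf r\rangle+\tfrac12\Xi^\top\nabla^2f(z)\,\Xi\big]=0.$$

The term with $\mathsf r$ vanishes, because $\mathsf r$ is independent of $z$ under $\nu$, $\nabla f$ is odd and $\nu_0$ is symmetric. By (14), the characteristic function $\hat\nu_0$ satisfies

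$$\langle\Gamma t,\nabla\hat\nu_0(t)\rangle=-\tfrac12\,t^\top\Theta t\ \hat\nu_0(t).$$

By (A3), $\Gamma\succ0$. Integrating along $s\mapsto e^{-s\Gamma}t$ gives

$$\hat\nu_0(t)=e^{-t^\top\Sigma t/2},\qquad\Sigma=\int_0^\infty e^{-s\Gamma}\Theta\,e^{-s\Gamma}\,ds.$$

This identifies the limit, and the moments converge by uniform integrability. Finally, (4) follows from $\Gamma/\max_i\mu_i\preceq\Theta\preceq\Gamma/\min_i\mu_i$ and $\int_0^\infty e^{-s\Gamma}\Gamma e^{-s\Gamma}ds=I/2$. ∎

### A.5 Proof of Theorem 3.4

*The posterior and the upper bound.* Write a point as $(1-\sigma^2w,\sigma u)$. The posterior density of $(w,u)$ is proportional to

$$e^{-w-\sigma^2w^2/2-u^2/2}\,\mathbf 1\{u^2\le2w-\sigma^2w^2\}.$$

By dominated convergence, its moments converge to those of $u\sim\mathcal N(0,\frac12)$ and $w=u^2/2+E$, where $E$ is an independent standard exponential variable. In this limit $\operatorname{Var}w=\frac98$. The covariance is diagonal by symmetry, which gives the stated asymptotics. The bound $\mathbb E\operatorname{dist}(X,\mathbb D)\le C\ell$ now follows from Theorem 3.1(c), because $M\in\mathbb D$ and $\sqrt\delta\le\delta/\sigma^2$.

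*Notation.* From now on divide lengths by $\sigma$. The disc has radius $R=1/\sigma$, and the half-step is $h=\delta/(2\sigma^2)\le\frac14$. Taking $C_0=1280$ ensures that $hR^2\ge640\log R$. Put

$$a=\tfrac14\min\{1,hR\},\qquad\beta=\frac{\sigma h}a=4\max\{\sigma h,\sigma^2\}.$$

Then $\sigma a\ge\ell/8$, $4\sigma^2\le\beta\le\sigma$ and $\sigma/a\to0$. All estimates as $\sigma\to0$ are uniform in $h$.

Write $X=(R+z)(\cos\sigma x,\sin\sigma x)$, using the principal value of the angle. Since $|x|\le4|X-Re_1|$, Theorem 3.1(a) shows that $x$ is uniformly sub-Gaussian. Let $\zeta$ and $\xi$ be the radial and angular components of the noise. They are standard Gaussian and independent of each other and of $X$. The event

$$\mathcal B=\big\{|\xi|,|\zeta|\le\sqrt{40\log R}\big\}$$

satisfies $\mathbb P(\mathcal B^c)+\mathbb P(|x|>\log R)\le CR^{-20}$. We use $O_*$ as in A.4, now with universal constants.

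*Expansion of one step.* Assume that $|z|\le2a$, that $|x|\le\log R$ and that $\mathcal B$ holds. The midpoint is the projection onto the disc of $T/(1+h)$, where, in the radial and angular frame at $X$,

$$T=\big(R+z+2hR\cos\sigma x+\sqrt h\,\zeta,\ -2hR\sin\sigma x+\sqrt h\,\xi\big).$$

We have

$$T_1-(1+h)R\ge hR-2a-h\sigma x^2-\sqrt h|\zeta|\ge0.$$

So $M$ lies on the circle, at the angle $\alpha=\arctan(T_2/T_1)$ from $X$. In the same frame, $X'=(2R\cos\alpha-R-z,\,2R\sin\alpha)$. Hence

$$(R+z')^2=(R-z)^2+4R(R+z)(1-\cos\alpha).$$

With $D=1+2h$ and $g=\xi-2\sqrt h\,x$, Taylor expansion gives

$$\alpha=\frac{\sigma\sqrt h}D\Big[g\Big(1-\frac{\sigma(z+\sqrt h\zeta)}D\Big)+O_*(\sigma^2)\Big],$$

$$\begin{aligned}z+z'&=R\alpha^2\,\frac{R+z}{R-z}+O_*(\sigma^3h^2)\\&=\frac{\sigma h\,g^2}{D^2}\Big[1+\frac{4\sigma hz}D-\frac{2\sigma\sqrt h\,\zeta}D\Big]+O_*(\sigma^3h),\end{aligned}$$

$$x'=\hat x+O_*(\sigma),\qquad\hat x=\frac{(1-2h)x+2\sqrt h\,\xi}D .$$

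*The corrector.* Define

$$\psi(x)=\frac{1-4h^2}{2(1+4h^2)D^2}+\frac{2hx^2}{1+4h^2},\qquad Z=z-\sigma h\psi(x),\qquad\Delta=Z+Z'.$$

Since $\sigma^2h^2+\sigma^3h\le a\beta^2$, the expansions above give

$$\frac\Delta a=\beta\Big(\Xi-\frac{2\sigma\sqrt h\,\zeta g^2}{D^3}\Big)+O_*(\beta^2),\qquad\Xi=\frac{g^2}{D^2}-\psi(x)-\psi(\hat x).\tag{15}$$

Direct substitution shows that $\mathbb E[\Xi\mid x]=0$. As a polynomial in $\xi$, $\Xi$ is quadratic with leading coefficient

$$\frac{1-4h^2}{(1+4h^2)D^2}\ge\frac4{15}.$$

Hence $\mathbb E[\Xi^2\mid x]\ge32/225$. For $|x|\le\log R$ and large $R$, the Cauchy–Schwarz inequality then gives

$$|\mathbb E[\Xi;\mathcal B\mid x]|\le R^{-9},\qquad\mathbb E[\Xi^2;\mathcal B\mid x]\ge\tfrac1{10}.$$

The term containing $\zeta$ in (15) has conditional mean zero on $\mathcal B$, by symmetry.

*Anti-concentration.* Fix $\gamma\in(0,\frac12]$. Let $\chi$ be a smooth even function with $\mathbf 1_{[-1/2,1/2]}\le\chi\le\mathbf 1_{[-1,1]}$, and put $f(t)=\chi(t)\sqrt{\gamma^2+t^2}$. Then $f\ge0$ and, with $C$ independent of $\gamma$,

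$$|f|+|f'|\le C,\qquad f''\ge\frac1{3\gamma}\mathbf 1_{[-\gamma,\gamma]}-C,\qquad|f''|+|f'''|\le C_\gamma.$$

If $|x|\le\log R$, then $|Z-z|\le Ca\beta\log^2R=o(a)$. Hence (15) applies on $\{|Z|\le a,\ |x|\le\log R\}\cap\mathcal B$. On $\{|Z|>a\}$ we have $f(Z/a)=0$, so $f$ cannot decrease there. The remaining event has probability at most $CR^{-20}$.

Since $f(Z'/a)=f((Z-\Delta)/a)$, stationarity and Taylor's formula give

$$0=\mathbb E\big[f(Z'/a)-f(Z/a)\big]\ge\beta^2\Big[\frac{\mathbb P(|Z|\le\gamma a,\,|x|\le\log R)}{60\gamma}-C-C_\gamma\sigma\Big]-CR^{-20}.$$

Recall that $\beta^2\ge R^{-4}$. Replacing $\gamma$ by $4\gamma$, we conclude that for each fixed $\gamma\le\frac18$,

$$\mathbb P(|z|\le2\gamma a)\le C\gamma+o(1).\tag{16}$$

*Conclusion.* Convexity gives $U(M)-U(x_*)\ge R(R-M^{(1)})\ge0$. By Theorem 3.1(b), $\mathbb E[R-M^{(1)}]\le2\sigma=o(a)$. Moreover,

$$z+z'=|X|+|X'|-2R\ge-2(R-M^{(1)}).$$

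Markov's inequality now gives $\mathbb P(z<-2\gamma a)\le\mathbb P(z'>\gamma a)+o(1)$. By stationarity and (16),

$$2\,\mathbb P(z>\gamma a)\ge1-C\gamma-o(1).$$

Fix $\gamma$ small enough that $\mathbb P(z>\gamma a)\ge\frac25$ for all small $\sigma$. In the original units, this is the claimed lower bound on the distance to the disc.

Finally, $X^{(1)}-R\ge z\cos\sigma x-\sigma x^2/2$. Here $\cos\sigma x\to1$ and $\sigma x^2/a\to0$ in probability. Also $\mathbb EX^{(1)}=\mathbb EM^{(1)}\le R$. Hence $X^{(1)}-\mathbb EX^{(1)}\ge\gamma a/2$ with probability at least $\frac13$, which proves the variance bound. ∎

## References

[1] T. Klatzer, P. Dobson, Y. Altmann, M. Pereyra, J. M. Sanz-Serna and K. C. Zygalakis. Accelerated Bayesian imaging by relaxed proximal-point Langevin sampling. arXiv:2308.09460, 2023.

[2] M. Pereyra, L. Vargas Mieles and K. C. Zygalakis. Accelerating proximal Markov chain Monte Carlo by using an explicit stabilized method. *SIAM J. Imaging Sci.* 13 (2020), 905–935.

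[3] L. Hodgkinson, R. Salomone and F. Roosta. Implicit Langevin algorithms for sampling from log-concave densities. *J. Mach. Learn. Res.* 22 (2021).

[4] S. Wang and Z. Lu. Preconditioned implicit midpoint Langevin sampling for non-smooth Bayesian imaging. arXiv:2611.09980, 2026.

[5] P. Dobson, A. Harrison, T. Klatzer, G. O. Roberts, J. M. Sanz-Serna and K. C. Zygalakis. Metropolis adjusted implicit midpoint Langevin algorithm: a fully implicit ergodic MCMC method. arXiv:2611.40727, 2026.

[6] U. M. Ascher and S. Reich. The midpoint scheme and variants for Hamiltonian systems: advantages and pitfalls. *SIAM J. Sci. Comput.* 21 (1999).

[7] T. Li, A. Abdulle and W. E. Effectiveness of implicit methods for stiff stochastic differential equations. *Commun. Comput. Phys.* 3 (2008), 295–307.

[8] S. Bobkov and M. Madiman. The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Trans. Inform. Theory* 57 (2011).

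[9] S. Brazitikos, A. Giannopoulos, P. Valettas and B.-H. Vritsiou. *Geometry of Isotropic Convex Bodies.* American Mathematical Society, 2014.

[10] D. Drusvyatskiy and A. S. Lewis. Optimality, identifiability, and sensitivity. *Math. Program.* 147 (2014).

[11] M. Pereyra. Proximal Markov chain Monte Carlo algorithms. *Stat. Comput.* 26 (2016).

[12] G. A. Pavliotis and A. M. Stuart. *Multiscale Methods: Averaging and Homogenization.* Springer, 2008.

[13] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* 93 (1965).

[14] M. Peligrad and S. Utev. A new maximal inequality and invariance principle for stationary sequences. *Ann. Probab.* 33 (2005).
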